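# Optimal recovery of strict and strong solutions in convex vector optimization

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Growth conditions convert errors in the data of an optimization problem into errors in its solutions. In scalar optimization, quadratic growth and a perturbation of size $\delta$ of the feasible set give an error of order $\delta^{1/2}$ (see Bonnans and Shapiro [4]).

For vector problems Bednarczuk [2] uses two growth conditions, which define strict and strong solutions. Her Theorem 6.2 allows an arbitrary normed outcome space. It gives the estimate $\delta^{1/(2m)}$ for solutions which are strict of order 2 and strong of order $m$, and she points out that for $m=2$ the exponent $1/4$ is not the scalar one. Further sufficient conditions for Hölder stability are given in [3] and by Hu and Xue [6].

We ask how far such estimates can be improved if perturbed solutions may be replaced by *any* point computed from the perturbed data. This is a question of optimal recovery in the sense of Micchelli and Rivlin [8]. We answer it for convex Lipschitz problems with $k\ge2$ objectives and feasible sets in a Hilbert ball of radius $R\ge1$. The problems are assumed globally strict of order $q$ and strong of order $m\ge q$, with a sufficiently small fixed constant. By Theorem 6.1 and Corollary 6.2, for $\delta\le1$ the best worst-case error is of order

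$$\omega(\delta)=\min\Big\{\delta^{1/m},\ (k\delta)^{1/q},\ (R^2\delta)^{1/(q+2)}\Big\}. \tag{1}$$

The constants do not depend on $k$, $R$, $\delta$ or the dimension, and the lower bound already holds for linear problems on polytopes.

The first two terms are easy upper bounds. The third needs no strong solutions and holds for every outcome space ordered by a solid cone (Theorem 4.1). Thus, for convex problems in Hilbert space which are only assumed strict of order 2, the optimal exponent is $1/2$ for each fixed number of objectives and exactly $1/4$ for the outcome space $\ell_\infty$.

The same construction limits first-order methods. For $1<m<\infty$ and unrestricted dimension, $T$ oracle calls leave an error of order at least $\omega(T^{-m/(2(m-1))})$. This is attained up to logarithms whenever the third term of (1) can be omitted (Section 7). Earlier oracle lower bounds, due to Sampaio [11], concern Pareto stationarity and are obtained by embedding scalar problems. Tanabe, Fukuda and Yamashita [12] recover the scalar linear rate under a Polyak–Łojasiewicz inequality. For $m>q>1$ our rates are strictly slower than the scalar ones.

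## 2 Preliminaries

Let $X$ be a real Hilbert space with closed unit ball $B_X$. Let $Y$ be a normed space, $\mathcal K\subset Y$ a closed convex pointed cone, and $e\in\operatorname{int}\mathcal K$. We write $y\le y'$ if $y'-y\in\mathcal K$. In $\mathbb R^k$ and $\ell_\infty$ we use the coordinatewise order and $e=(1,1,\dots)$. The Hausdorff distance is denoted by $d_H$, the probability simplex in $\mathbb R^p$ by $\Delta_p$, and $t_+=\max\{t,0\}$.

A mapping $f:X\to Y$ is *normalized* if it is $\mathcal K$-convex and

$$f(x)\le f(x')+\|x-x'\|e\qquad\text{for all }x,x'\in X.$$

Every Lipschitz $\mathcal K$-convex mapping is normalized for a suitable $e$. For $Y=\mathbb R^k$ the condition says that the components are convex and 1-Lipschitz.

All feasible sets below are nonempty, closed, bounded and convex. The pair $(f,A)$ stands for the problem

$$\mathcal K-\min f(x)\quad\text{subject to } x\in A .$$

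Its *solution set* $S(f,A)$ consists of all $\bar x\in A$ such that $x\in A$ and $f(x)\le f(\bar x)$ imply $f(x)=f(\bar x)$.

For normalized $f$ the sets $\{x\in A: f(x)\le y\}$ are closed and convex, hence weakly compact. Every chain in $f(A)$ therefore has a lower bound in $f(A)$. Zorn's lemma gives the *domination property*: for each $x\in A$ there is $\bar x\in S(f,A)$ with $f(\bar x)\le f(x)$.

## 3 Strict and strong vector optimization problems

Let $0<\alpha\le1$, $1\le q<\infty$ and $1\le m\le\infty$, and write $S=S(f,A)$.

**Definition 3.1** *The problem $(f,A)$ is* strict of order $q$ *with constant $\alpha$ if, for $x\in A$, $\bar x\in S$ and $\gamma\ge0$,*

$$f(x)\le f(\bar x)+\gamma e\quad\Longrightarrow\quad \alpha\operatorname{dist}(x,S)^q\le\gamma .$$

**Definition 3.2** *The problem $(f,A)$ is* strong of order $m<\infty$ *with constant $\alpha$ if each $x\in A$ admits $s_x\in S$ such that*

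$$f(s_x)+\alpha\|x-s_x\|^m e\le f(x).$$

*For $m=\infty$ nothing is required, and $\delta^{1/m}$ is read as $1$.*

Up to the value of $\alpha$, these are Definitions 6.1 and 5.4 of [2], with neighbourhoods containing all of $A$. In $\mathbb R^k$ they read

$$\max_i\,(f_i(x)-f_i(\bar x))\ge\alpha\operatorname{dist}(x,S)^q,\qquad \min_i\,(f_i(x)-f_i(s_x))\ge\alpha\|x-s_x\|^m .$$

For $k=1$ and $q=m$ the two conditions coincide. In general, a problem which is strong of order $m$ is strict of order $m$, since otherwise $s_x$ would strictly improve on $\bar x$. We therefore assume $q\le m$.

We denote by $\mathcal C(k,q,m,R,\alpha)$ the class of problems with normalized $f:X\to\mathbb R^k$ and $A\subset RB_X$ which satisfy both definitions. The Hilbert space $X$ is arbitrary. Throughout, $R\ge1$ and $0<\delta\le1$.

## 4 Recovery of solutions from perturbed feasible sets

In this section $f$ and a perturbed set $A'$ are known, while the original set $A$ is not. Our first estimate does not depend on the outcome space. As in regularization theory, we select the point of least norm in a relaxed level set. The level set is chosen by an energy increment argument, of the kind used for regularity lemmas in Hilbert space [7].

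**Theorem 4.1** *Let $f:X\to Y$ be normalized and $A'\subset RB_X$. There is a point $\hat x\in A'$ with the following property. If*

*(i) $d_H(A,A')\le\delta$,*

*(ii) $(f,A)$ is strict of order $q$ with constant $\alpha$,*

*then*

$$\operatorname{dist}(\hat x,S(f,A))\le 12\,(R^2\delta/\alpha)^{1/(q+2)} .$$

**Proof.** Put $\varepsilon=(R^2\delta/\alpha)^{1/(q+2)}$ and $\gamma_0=\alpha\varepsilon^q$. Then $\delta\le\varepsilon$ and $\delta/\gamma_0=\varepsilon^2/R^2$. If $\varepsilon\ge R/4$, any point of $A'$ will do, because $2R+\delta\le12\varepsilon$. Assume $\varepsilon<R/4$, so that $\delta<\gamma_0/16$.

For $x\in A'$ and $0\le\gamma\le\gamma_0$ let $\pi(x,\gamma)$ be the point of least norm in

$$L(x,\gamma)=\{x'\in A': f(x')\le f(x)+\gamma e\},$$

and let

$$\Psi(x,\gamma)=\|\pi(x,\gamma)\|^2+2R^2\gamma/\gamma_0 .$$

Choose $(x,\gamma)$ with $\Psi(x,\gamma)\ge\sup\Psi-\varepsilon^2$ and put $\hat x=\pi(x,\gamma)$. This choice does not involve $A$. Since $\sup\Psi\ge2R^2$ and $\|\hat x\|\le R$, we have $\gamma\ge15\gamma_0/32>2\delta$.

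Let $A$ satisfy *(i)* and *(ii)*. Projecting $x$ onto $A$ and using the domination property, we find $\bar x\in S(f,A)$ with $f(\bar x)\le f(x)+\delta e$. The projection $x_1$ of $\bar x$ onto $A'$ satisfies

$$f(x_1)\le f(\bar x)+\delta e\le f(x)+2\delta e .$$

Hence $L(x_1,\gamma-2\delta)\subset L(x,\gamma)$. In particular $\pi_1=\pi(x_1,\gamma-2\delta)$ lies in the convex set $L(x,\gamma)$, so $\langle\hat x,\pi_1-\hat x\rangle\ge0$. By the choice of $(x,\gamma)$,

$$\|\pi_1-\hat x\|^2\le\|\pi_1\|^2-\|\hat x\|^2\le\varepsilon^2+4R^2\delta/\gamma_0=5\varepsilon^2 .$$

The projection $x_2$ of $\pi_1$ onto $A$ satisfies

$$f(x_2)\le f(x_1)+(\gamma-\delta)e\le f(\bar x)+\gamma_0e .$$

By *(ii)*, $\operatorname{dist}(x_2,S(f,A))\le\varepsilon$. Consequently $\operatorname{dist}(\hat x,S(f,A))\le\sqrt5\,\varepsilon+\delta+\varepsilon\le5\varepsilon$. □

The other two terms of (1) are elementary. Part *(i)* below is implicit in the first half of the proof of [2, Theorem 6.2].

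**Proposition 4.2** *Let $f$ be normalized, $d_H(A,A')\le\delta$ and $S=S(f,A)$.*

*(i) If $(f,A)$ is strong of order $m<\infty$ with constant $\alpha$, then every $\hat x\in S(f,A')$ satisfies $\operatorname{dist}(\hat x,S)\le\delta+(2\delta/\alpha)^{1/m}$.*

*(ii) If $Y=\mathbb R^k$ and $(f,A)$ is strict of order $q$ with constant $\alpha$, then every minimizer $\hat x$ of $\sum_i f_i$ on $A'$ satisfies $\operatorname{dist}(\hat x,S)\le\delta+(2k\delta/\alpha)^{1/q}$.*

**Proof.** Let $x$ be the projection of $\hat x$ onto $A$.

*(i)* The projection $x'$ of $s_x$ onto $A'$ satisfies $f(x')\le f(\hat x)+(2\delta-\alpha\|x-s_x\|^m)e$. Since $\hat x\in S(f,A')$, the coefficient of $e$ is nonnegative.

*(ii)* Take $\bar x\in S$ with $f(\bar x)\le f(x)$. Comparing $\hat x$ with the projection of $\bar x$ onto $A'$ gives $\sum_i(f_i(x)-f_i(\bar x))\le2k\delta$. All summands are nonnegative, so $f(x)\le f(\bar x)+2k\delta e$, and strictness applies. □

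## 5 Problems with hidden solutions

Fix $k\ge2$, $q\le m$, $R$ and $\delta$. Write $\omega=\omega(\delta)$ and $D=\delta^{1/m}$, so that $\delta\le\delta^{1/q}\le\omega\le D\le1$.

The main construction spreads a budget $r$ over $4r$ coordinates, each of which is an objective. Filling one coordinate gains an amount of order $r\delta$ in that objective and costs only $O(\delta)$ in each of the others. A hidden bonus of order $\delta$ pays this cost for one coordinate $z$. Every solution must then fill coordinate $z$, while no feasible point comes close to filling most coordinates.

**Lemma 5.1** *There are a polytope $\Pi$ in the Euclidean ball of radius $2R$ about the origin, a normalized linear mapping $\Lambda$ into $\mathbb R^k$, and finitely many 1-Lipschitz affine functions $\ell_z$ with $-\delta\le\ell_z\le0$ on $\Pi$, such that the following hold. Put $g_z=\Lambda+\ell_ze$ and $E_z=S(g_z,\Pi)$, and let $w\in\Pi$.*

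*(i) For each $z$ there are $w'\in E_z$ and $\mu\in[0,\delta]$ with*

$$g_z(w')+\mu e\le g_z(w),\qquad \ell_z(w)-\ell_z(w')=2\mu,\qquad \|w-w'\|\le8D\mu/\delta .$$

*(ii) Let $\bar w\in E_z$, $M=\max_i(g_z(w)-g_z(\bar w))_i$ and $\ell_z(w)\le\lambda\le0$. There is $w''\in E_z$ with*

$$\ell_z(w'')=\lambda,\qquad\|w-w''\|\le32\,(M+\lambda-\ell_z(w))^{1/q}.$$

*(iii) For at least half of the indices $z$, every $\bar w\in E_z$ satisfies*

$$\|w-\bar w\|\ge\omega/240\quad\text{or}\quad\ell_z(\bar w)\le-\delta/8 .$$

**Proof.** It suffices to use at most $k$ components, since components may be repeated. In *(ii)* we have $M\ge0$, because $\bar w$ is a solution. Put $r=\lfloor\omega^q/(12\delta)\rfloor$.

*Case 1: $r<5$.* Put $\rho=\delta^{1/q}$, so that $\rho\ge\omega/60$. Let $\Pi=[0,\rho]$. For $w=\rho a$ define

$$\Lambda w=(\delta a,-\delta a),\qquad \ell_0(w)=-\delta a/2,\qquad\ell_1(w)=-\delta(1-a)/2 .$$

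On $\Pi$ we have $\ell_z=-\delta|a-z|/2$. One component of $g_z$ is strictly increasing and the other strictly decreasing. Thus $E_z=\Pi$, and *(i)* holds with $w'=w$, $\mu=0$.

For *(ii)*, move $a$ towards $z$ by $t=2(\lambda-\ell_z(w))/\delta\le1$. The displacement of $w$ is $\rho t\le(\delta t)^{1/q}$.

For *(iii)*, take $z$ with $|a-z|\ge1/2$. Every $\bar a\in[0,1]$ satisfies $|\bar a-a|\ge1/4$ or $|\bar a-z|\ge1/4$.

*Case 2: $r\ge5$.* Put $n=4r$ and $\rho=(r\delta)^{1/q}$. Then $\omega/24\le\rho\le\omega$ and $\delta\le\rho$. The three terms of (1) give, respectively,

$$\rho\le D,\qquad 3n\le k,\qquad \rho^2r\le R^2 .$$

Let

$$\Pi=\Big\{w=(\rho a,\delta b)\in\mathbb R^{2n}:\ 0\le b_i\le a_i\le1,\ \ \sum_ia_i=r\Big\}.$$

On $\Pi$ we have $\|w\|^2\le2\rho^2r\le2R^2$. Let $\Lambda$ have the $3n$ components

$$-\tfrac15r\delta\,a_i,\qquad\delta b_i,\qquad-\delta b_i\qquad(i=1,\dots,n),$$

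and let

$$\ell_z(w)=-\tfrac12\delta\,(a_z-b_z)\qquad(z=1,\dots,n).$$

All these functions are 1-Lipschitz in $w$, because $r\delta=\rho^q\le\rho$.

Fix $z$ and $w$. Put $t=1-a_z$ and $\tau=t/(r-a_z)\le t/(r-1)$. Define $w'\in\Pi$ by

$$a'_z=1,\qquad b'_z=b_z,\qquad(a_i',b_i')=(1-\tau)(a_i,b_i)\quad(i\ne z).$$

In passing from $w$ to $w'$, the function $\ell_z$ decreases by $\delta t/2$. Since $r\ge5$, no component of $\Lambda$ increases by more than $\delta t/4$. Moreover $\|w-w'\|^2\le\rho^2t^2+2\rho^2r\tau^2$. Hence

$$g_z(w')+\tfrac14\delta t\,e\le g_z(w),\qquad\|w-w'\|\le2\rho t. \tag{2}$$

In particular $E_z\subset\{a_z=1\}$.

Now let $\bar w\in\Pi$ have $\bar a_z=1$. Define $M$ as in *(ii)* and put $d=b_z-\bar b_z$. Then $\ell_z(w)-\ell_z(\bar w)=\delta(t+d)/2$. The three components with index $z$ give

$$M\ge\tfrac15r\delta t+\tfrac12\delta(t+d),\qquad M\ge\delta|d|+\tfrac12\delta(t+d). \tag{3}$$

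If $g_z(w)\le g_z(\bar w)$, the second inequality forces $t=d=0$. Then $\Lambda w\le\Lambda\bar w$, so $b=\bar b$ and $a\ge\bar a$. As the sums of coordinates agree, $a=\bar a$. Thus

$$E_z=\{w\in\Pi:a_z=1\},$$

and (2) proves *(i)* with $\mu=\delta t/4$.

Adding the inequalities (3) gives $M\ge\rho^qt/10\ge(\rho t)^q/10$. Starting from $w'$, increase $b_z$ until $\ell_z=\lambda$. This is possible because $\ell_z=0$ at $b_z=1$. The resulting point $w''\in E_z$ satisfies

$$\|w-w''\|\le2\rho t+\delta t+2(\lambda-\ell_z(w))\le30M^{1/q}+2(\lambda-\ell_z(w))^{1/q},$$

which proves *(ii)*.

Finally, at least half of the $4r$ indices have $a_z\le1/2$. For them $\operatorname{dist}(w,E_z)\ge\rho/2\ge\omega/48$, which proves *(iii)*. □

Next we make the bonus $\ell_z$ available only where a second convex function is negative enough.

**Lemma 5.2** *Let $Q$ be a compact convex subset of a Euclidean space and $H$ a convex function on that space. Assume that*

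*(i) $\operatorname{diam}Q\le2D$,*

*(ii) $H(y^0)\le-2\delta$ for some $y^0\in Q$,*

*(iii) each $y\in Q$ admits $y'\in Q$ with $H(y')\le\min\{H(y),0\}$ and $\|y-y'\|\le H(y)_+$.*

*Put*

$$f(w,y)=\Lambda w+\max\{H(y),\ell_z(w)\}\,e. \tag{4}$$

*Then the solution set of $(f,\Pi\times Q)$ is*

$$S=\{(w,y)\in E_z\times Q:\ H(y)\le\ell_z(w)\}. \tag{5}$$

*The problem is strict of order $q$ with constant $34^{-q}$ and, if $m<\infty$, strong of order $m$ with constant $12^{-m}$.*

**Proof.** We have $f(w,y)=g_z(w)+\gamma e$, where $\gamma=(H(y)-\ell_z(w))_+$. For every $w$ the choice $y=y^0$ gives $\gamma=0$. This proves (5).

To prove strictness, let $(\bar w,\bar y)\in S$. The largest component of $f(w,y)-f(\bar w,\bar y)$ is $M+\gamma$, with $M$ as in Lemma 5.1*(ii)*. Take $y'$ from *(iii)*. Since $\ell_z\le0$,

$$\|y-y'\|\le\min\{\gamma,2\}\le2\gamma^{1/q}.$$

Apply Lemma 5.1*(ii)* with $\lambda=\max\{H(y'),\ell_z(w)\}$. Then $\lambda-\ell_z(w)\le\gamma$ and $(w'',y')\in S$. Hence $\operatorname{dist}((w,y),S)\le34(M+\gamma)^{1/q}$.

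For the last assertion take $w'$ and $\mu$ from Lemma 5.1*(i)*. Put

$$\gamma'=(H(y)-\ell_z(w'))_+\le\gamma+2\mu,\qquad y''=y+\frac{\gamma'}{\gamma'+\delta}(y^0-y).$$

Since $H(y^0)\le\ell_z(w')-\delta$, convexity gives $H(y'')\le\ell_z(w')$. Thus $(w',y'')\in S$ and $f(w',y'')+(\gamma+\mu)e\le f(w,y)$. Finally,

$$\|w-w'\|+\|y-y''\|\le12D\min\{1,(\gamma+\mu)/\delta\}\le12(\gamma+\mu)^{1/m}. \qquad\square$$

By Lemma 5.1*(iii)* and (5), each $w\in\Pi$ determines at least half of the indices $z$ for which, whatever $H$ and $y$ are,

$$\operatorname{dist}((w,y),S)\ge\min\Big\{\frac{\omega}{240},\ \operatorname{dist}\big(y,\{H\le-\delta/8\}\big)\Big\}. \tag{6}$$

## 6 The optimal order of recovery

We come to the main result. A single perturbed problem can be consistent with many original problems whose solution sets have no common approximation better than (1).

**Theorem 6.1** *Let $1\le q\le m\le\infty$ and $q<\infty$. There are $\alpha_0,c>0$, depending only on $q$ and $m$, with the following property. For all $k\ge2$, $R\ge1$ and $0<\delta\le1$ there are a Euclidean space $X$, a linear mapping $F:X\to\mathbb R^k$ and polytopes $A',A_1,\dots,A_J\subset RB_X$ such that*

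*(i) $d_H(A_j,A')\le\delta$ for all $j$,*

*(ii) $(F,A_j)\in\mathcal C(k,q,m,R,\alpha_0)$ for all $j$,*

*(iii) every $x\in X$ satisfies $\operatorname{dist}(x,S(F,A_j))\ge c\,\omega(\delta)$ for at least $J/4$ indices $j$.*

**Proof.** Let $Q=D\Delta_{64}$ and $H_i(y)=-2\delta y_i/D$ for $i=1,\dots,64$. Each $H_i$ satisfies the assumptions of Lemma 5.2, with $y'=y$. The function

$$G_{z,i}(w,y)=\max\{H_i(y),\ell_z(w)\}$$

is 2-Lipschitz and takes values in $[-\delta,0]$ on $\Pi\times Q$. Define

$$F(w,y,t)=\Lambda w+te,\qquad A'=\Pi\times Q\times\{0\},$$

$$A_{z,i}=\{(v,t):\ v\in\Pi\times Q,\ G_{z,i}(v)\le t\le0\}.$$

These sets are polytopes, and $d_H(A_{z,i},A')\le\delta$.

Fix $z$ and $i$. Write $G=G_{z,i}$, and let $f$ and $S$ be given by (4) and (5). For $(v,t)\in A_{z,i}$ put $\eta=t-G(v)\in[0,1]$. Then, for all $v'\in\Pi\times Q$,

$$F(v,t)=f(v)+\eta e,\qquad\|(v,t)-(v',G(v'))\|\le3\|v-v'\|+\eta .$$

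Hence $S(F,A_{z,i})=\{(v,G(v)):v\in S\}$. By Lemma 5.2, the problem $(F,A_{z,i})$ is strict of order $q$ with constant $103^{-q}$ and, for $m<\infty$, strong of order $m$ with constant $37^{-m}$.

Let $x=(w,y,t)\in X$. We bound the distance from $(w,y)$ to $S$. Projection onto $\Pi\times Q$ does not increase it, so we may assume $(w,y)\in\Pi\times Q$. At least half of the indices $i$ have $y_i\le D/32$, whereas $H_i(\bar y)\le-\delta/8$ means $\bar y_i\ge D/16$. By (6) and $D\ge\omega$, the distance is at least $\omega/240$ for at least a quarter of the pairs $(z,i)$.

It remains to multiply all sets by $1/3$ and $F$ by $1/2$. The sets then lie in $RB_X$, the mapping is normalized, and the constants change by factors depending only on $q$ and $m$. □

A *recovery rule* assigns a point $\hat x\in X$ to each pair $(f,A')$. It may depend on $\delta$ and on the parameters of the class. Its *error* is the supremum of $\operatorname{dist}(\hat x,S(f,A))$ over all $(f,A)$ in the class and all $A'\subset RB_X$ with $d_H(A,A')\le\delta$.

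**Corollary 6.2** *Let $k\ge2$ and $0<\alpha\le\alpha_0$. The infimum of the errors of recovery rules on $\mathcal C(k,q,m,R,\alpha)$ lies between $c\,\omega(\delta)$ and $C\omega(\delta)$, where $c,C>0$ depend only on $q,m,\alpha$. For the outcome space $\ell_\infty$ the same holds with $\omega(\delta)$ replaced by*

$$\min\{\delta^{1/m},(R^2\delta)^{1/(q+2)}\}.$$

**Proof.** For the upper bound use the rule of Section 4 which corresponds to the smallest term. If this term is $\delta^{1/m}$ with $m=\infty$, it equals $1$ and a further argument is needed only when $R$ is large; see the restriction stated immediately below. The lower bound is Theorem 6.1. For $\ell_\infty$, apply that theorem with $k\ge1/\delta$ and repeat one component infinitely often. □

**Restriction for $m=\infty$.** In this case the upper bound in Corollary 6.2, and hence the optimality of (1), is asserted only when $\min\{k,R^2\}\delta\le1$ (for $\ell_\infty$, when $R^2\delta\le1$). The minimum is then attained by one of the other terms, so the proof above is complete. This covers all sufficiently small $\delta$. No restriction is needed for $m<\infty$ or for the lower bound.

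Take $q=2$, as in [2], fix $R$, and let $\delta\to0$. For fixed $k$ the optimal exponent is $1/2$, whatever $m$ is. For $Y=\ell_\infty$ it is $\max\{1/m,1/4\}$. Thus in our convex and global setting the exponent $1/(2m)$ of [2] can be raised to $\max\{1/m,1/4\}$ for all outcome spaces, and no rule raises it further uniformly over the class. For $m=2$ the scalar exponent is recovered. For $m\ge4$, or without strong solutions, the exponent $1/4$ is unavoidable.

## 7 Consequences for first-order methods

In this section $X$ is finite-dimensional and $1<m<\infty$. The set $A$ is known and $f$ is not. A method makes $T$ adaptive queries in $A$ and then outputs a point $\hat x$. We put

$$\delta_T=T^{-m/(2(m-1))}.$$

For the lower bound, a query reveals the germ of $f$ at the query point, and in particular all values and subdifferentials there. We use a chain of hidden directions, following Nemirovski and Yudin [9] and, for randomized methods, Woodworth and Srebro [13]. The chain is weighted so that it also satisfies assumption *(iii)* of Lemma 5.2.

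**Theorem 7.1** *Let $1\le q\le m$ and $1<m<\infty$. There are $\alpha_1,c>0$, depending only on $q$ and $m$, such that the following holds for all $k\ge2$, $R\ge1$ and $T\ge1$. In a sufficiently high dimension, every randomized method with $T$ queries satisfies*

$$\operatorname{dist}(\hat x,S(f,A))\ge c\,\omega(\delta_T)$$

*with probability at least $1/4$ on some problem $(f,A)\in\mathcal C(k,q,m,R,\alpha_1)$.*

**Proof.** Put $N=2T$ and $\delta=N^{-m/(2(m-1))}$, so that $D=\sqrt N\,\delta$. For $j=1,\dots,N$ put

$$\beta_j=\delta(16N)^{-j},\qquad\kappa_j=8-4j/N .$$

Choose an integer $p\ge8N\delta/\beta_N$ and let $Q=(\delta\Delta_p)^N$. Then $\operatorname{diam}Q\le2D$.

Select a coordinate $i_j$ in the $j$-th factor, and denote its value at $y$ by $\xi_j(y)$. Define

$$\sigma_t(y)=\max\Big\{\sum_{j\le t}\lambda_j(\beta_j-\xi_j(y)):\ \lambda\in\mathbb R^t_+,\ \|\lambda\|=1\Big\},$$

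$$H_t=\max_{j\le t}\kappa_j\sigma_j,\qquad H=H_N .$$

If one of the numbers $\beta_j-\xi_j(y)$, $j\le t$, is nonnegative, then $\sigma_t(y)$ is the Euclidean norm of their positive parts. Otherwise it is the largest of them.

The function $H$ is convex and 8-Lipschitz. At the point where all $\xi_j=\delta$ we have $H\le-2\delta$. If $H(y)>0$, transfer the mass $(\beta_j-\xi_j(y))_+$ to the selected coordinate of each factor. The new point $y'\in Q$ satisfies $H(y')\le0$ and

$$\|y-y'\|\le\sqrt2\,\sigma_N(y)\le H(y).$$

Thus Lemma 5.2 applies to the objective (4) on $A=\Pi\times Q$.

We claim that for $(w,y)\in A$,

$$\xi_t(y)<\beta_t/2\quad\Longrightarrow\quad f=\Lambda+H_te\ \text{ near }(w,y). \tag{7}$$

Indeed, near $y$ we have $\sigma_t>\beta_t/2$ and $\xi_j>-\beta_j$ for all $j$. For $i>t$ it follows that

$$\sigma_i\le\sigma_t+2\sum_{j>t}\beta_j\le\sigma_t+\frac{\beta_t}{4N}\le\Big(1+\frac1{2N}\Big)\sigma_t .$$

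Since $\kappa_i(1+1/(2N))\le\kappa_t$, we get $H=H_t$ near $y$. Also $H(y)>0\ge\ell_z(w)$, which proves (7).

Choose $z,i_1,\dots,i_N$ independently and uniformly, and fix a deterministic method. After projection we may assume that its output lies in $A$. Consider the auxiliary run in which the $t$-th query is answered by $\Lambda+H_te$. Its $t$-th query is independent of $i_t$. Its output $(\hat w,\hat y)$ is independent of $z,i_{T+1},\dots,i_N$.

A point of $\delta\Delta_p$ has at most $2\delta/\beta_N\le p/(4N)$ coordinates of size at least $\beta_N/2$. Hence, with probability at least $3/4$,

- the $t$-th query has $\xi_t<\beta_N/2$ for every $t\le T$, and
- $\xi_j(\hat y)<\beta_N/2$ for every $j>T$.

On this event, (7) and induction show that the auxiliary run is the true run. Moreover, $H(\bar y)\le-\delta/8$ implies $\xi_j(\bar y)\ge\beta_j+\delta/32$ for all $j$, and so

$$\|\bar y-\hat y\|\ge\sqrt T\,\delta/32\ge D/64 .$$

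Inequality (6) holds for the auxiliary output with probability at least $1/2$. Therefore the true output is at distance at least $\omega(\delta)/240$ from $S$ with probability at least $1/4$.

Averaging over this finite family of problems extends the conclusion to randomized methods. Finally, replace $A$ by $A/3$ and $f$ by $f(3\,\cdot)/27$ to obtain problems in the stated class, and note that $\delta/\delta_T$ depends only on $m$. □

The upper bound uses only values and subgradients. Its method is a variant of recursive regularization, due to Allen-Zhu [1] and to Davis and Drusvyatskiy [5].

**Theorem 7.2** *Let $1\le q\le m$, $1<m<\infty$ and $k\ge1$. There is a deterministic method with at most $T$ queries such that, on every finite-dimensional problem in $\mathcal C(k,q,m,R,\alpha)$,*

$$\operatorname{dist}(\hat x,S(f,A))\le C\min\{\tilde\delta^{1/m},(k\tilde\delta)^{1/q}\},\qquad\tilde\delta=\Big(\frac{\log^3(2RT)}{T}\Big)^{m/(2(m-1))},$$

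*where $C$ depends only on $q,m,\alpha$.*

**Proof.** Put $F=k^{-1}\sum_if_i$ and $r_j=2^{1-j}R$. Let $J$ be the first index with $r_J\le T^{-1/(2(m-1))}$, so that $J=O(\log(2RT))$. Put $t=\lfloor T/(J+1)\rfloor$.

By Definition 3.2 and the Lipschitz property, every feasible point is within $\alpha^{-1/(m-1)}$ of the solution set. This proves the assertion if $t<16(J+1)^2$, since $\tilde\delta$ is then bounded below. Otherwise put $\theta_j=4(j+1)/\sqrt t\le1$ for $j\le J$.

For an $L$-Lipschitz convex function on a closed convex set lying within distance $r$ of a feasible starting point, $t$ projected subgradient steps give accuracy $Lr/\sqrt t$ in value (see [10, Section 3.2]). Using $t$ queries for each $j$, we construct $x_j\in A$ with

$$F(x_j)-F(x)\le\theta_j\max\{r_j,\|x-x_j\|\}\qquad\text{for all }x\in A. \tag{8}$$

For $j=0$, apply the subgradient method to $F$. Given $x_j$, inequality (8) shows that $F+\theta_j\|\cdot-x_j\|$ attains its minimum over $A$ within distance $r_j$ of $x_j$. Minimize it there to accuracy $2r_j/\sqrt t$, and call the result $x_{j+1}$. The triangle inequality gives

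$$F(x_{j+1})-F(x)\le\theta_j\|x-x_{j+1}\|+4r_{j+1}/\sqrt t ,$$

which implies (8) for $j+1$.

Put $\hat x=x_J$, $s=s_{\hat x}$ and $\theta=\theta_J$. By Definition 3.2 and (8),

$$\alpha\|\hat x-s\|^m\le F(\hat x)-F(s)\le\theta\max\{r_J,\|\hat x-s\|\}.$$

As $r_J\le\theta^{1/(m-1)}$, the maximum is at most $(\theta/\alpha)^{1/(m-1)}$. Hence $F(\hat x)-F(s)\le C'\tilde\delta$, which gives the first bound. The components of $f(\hat x)-f(s)$ are nonnegative, so each is at most $C'k\tilde\delta$. Strictness gives the second bound. □

For $k\ge2$ and $\alpha\le\alpha_1$, Theorems 7.1 and 7.2 agree up to logarithms if $m\le q+2$, or if $R^2\ge k$, or if $k$ is fixed and $T$ is large. We do not determine the oracle complexity when the third term of (1) is the smallest.

For fixed $k\ge2$ and $R$ the optimal exponent of $1/T$ is therefore

$$\frac{m}{2q(m-1)} .$$

A scalar problem which is strict of order $q>1$ is also strong of order $q$, and Theorem 7.2 gives it the exponent $1/(2(q-1))$. This is larger whenever $m>q$, so the distinction between strict and strong solutions changes the attainable rate already for two objectives.

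## References

[1] Allen-Zhu Z., How to make the gradients small stochastically: even faster convex and nonconvex SGD, Advances in Neural Information Processing Systems, vol. 31 (2018)

[2] Bednarczuk E.M., Well-posedness and Lipschitzness of solutions in vector optimization, Research Report RB/77/2003, Systems Research Institute, Polish Academy of Sciences, Warsaw 2003

[3] Bednarczuk E.M., Stability analysis for parametric vector optimization problems, Dissertationes Mathematicae, vol. 442 (2007)

[4] Bonnans J.F., Shapiro A., Perturbation Analysis of Optimization Problems, Springer, New York 2000

[5] Davis D., Drusvyatskiy D., Complexity of finding near-stationary points of convex functions stochastically, arXiv:1802.08556

[6] Hu X.-F., Xue X.-W., Upper Hölder continuity of parametric vector optimization problems, Journal of Inequalities and Applications, 2016:314

[7] Lovász L., Szegedy B., Szemerédi's lemma for the analyst, Geometric and Functional Analysis, vol. 17 (2007), 252-270

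[8] Micchelli C.A., Rivlin T.J., A survey of optimal recovery, in: Optimal Estimation in Approximation Theory, Plenum Press, New York 1977, 1-54

[9] Nemirovski A.S., Yudin D.B., Problem Complexity and Method Efficiency in Optimization, Wiley, New York 1983

[10] Nesterov Yu., Introductory Lectures on Convex Optimization, Kluwer, Boston 2004

[11] Sampaio P.R., Complexity bounds for smooth multiobjective optimization, arXiv:2509.13550

[12] Tanabe H., Fukuda E.H., Yamashita N., Convergence rates analysis of a multiobjective proximal gradient method, arXiv:2010.08217

[13] Woodworth B., Srebro N., Lower bound for randomized first order convex optimization, arXiv:1709.03594
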